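\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Rem}{\mathbf{Rem}}
\newcommand{\Sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Abs}[1]{\llbracket #1\rrbracket^{\sharp}}
\newcommand{\AbsH}[1]{\llbracket #1\rrbracket^{\sharp\mathtt{H}}}
\newcommand{\Skip}{\mathbf{skip}}
\newcommand{\Ite}[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand{\Whl}[2]{\mathbf{while}\ #1\ \mathbf{do}\ #2}
\newcommand{\comp}{\mathrel{\lhd}}

\title{Generalized Homogeneous Invariants,\\ One Path at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kojima, Kinoshita and Suenaga proposed to search for algebraic postconditions
of a dimensionally typed program among \emph{generalized homogeneous}
polynomials only. Their main theorem states that if a backward abstract
semantics certifies a polynomial, then it certifies each homogeneous
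component. Their proof uses two inductions on programs, which carry
properties of sets of polynomials through the fixed points of loops.

We give a proof in which degrees never meet a fixed point. If a component is
not certified, a single finite path shows this, and the same path shows that
the whole polynomial is not certified. The proof works over any field. It
assumes that the remainder operation of the semantics is compatible with
components, and it reads ``certified'' as ``no nonzero polynomial remains''.
The printed statement is false without either amendment, and the key lemma of
the original proof already forces compatibility.

We also prove that the components of a postcondition of a typed program are
postconditions in two situations: when the postcondition is certified, for any
field and any remainder operation, and when the field is infinite.
\end{abstract}

\section{Introduction}

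The \emph{postcondition problem} asks for polynomials that vanish whenever a
given program terminates. Template-based methods solve it by searching a space
of polynomials with unknown coefficients, so their cost depends on the
dimension of that space. Kojima, Kinoshita and Suenaga~\cite{KKS16} reduce this
dimension by giving each variable a degree, in the way that a physicist gives
it a unit.

\begin{example}\label{ex:sq}
Let $c_{\mathit{sq}}$ be the program
\[
 y:=x;\ \ s:=x^2;\ \ \Whl{y-e\neq0}{(s:=s+2yd+d^2;\ y:=y+d)}.
\]
Regard $x,y,d,e$ as lengths and $s$ as an area. The program never adds a
length to an area. Its postcondition $(s-y^2)+(y-e)$ does, but the area part
$s-y^2$ and the length part $y-e$ are postconditions on their own. Such parts
are called \emph{generalized homogeneous (GH)}.
\end{example}

The main result of~\cite{KKS16}, its Theorem~3, expresses this phenomenon in
the abstract semantics of Cachera et al.~\cite{CJJK14}: for a typed program,
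if the semantics reduces some polynomials to zero, then its restriction to GH
polynomials reduces their components to zero. The proof there has two
ingredients. One induction on programs compares the restricted semantics with
the unrestricted one. Another shows that the semantics preserves a relation
between sets of polynomials. Both inductions are only indicated, and both
need a fixed-point argument at loops.

Our proof follows one polynomial along one path. The semantics of a program is
the union of the effects of its paths; this is a textbook fact that does not
involve degrees. A path only substitutes, multiplies by guards and takes
remainders. If each of these operations respects components, then a path that
leaves a component nonzero also leaves the whole polynomial nonzero. This is
the contrapositive of the theorem.

The statement needs two amendments. First, the remainder operation must be
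\emph{compatible} with components, as ordinary polynomial division is. Second,
``$=\{0\}$'' must be read as ``$\subseteq\{0\}$'', which does not change its
meaning as a condition on states. We give counterexamples for both, and we
show that our theorem covers every remainder operation for which the key lemma
of~\cite{KKS16} is true. Without compatibility, the components of a certified
polynomial are still postconditions. Over an infinite field, so are the
components of every postcondition.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lang} describes the
language and its paths, and Section~\ref{sec:gh} defines GH polynomials.
Section~\ref{sec:main} proves the main theorem and justifies the amendments.
Section~\ref{sec:post} treats postconditions directly.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

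Let $K$ be a field and $R=K[x_1,\dots,x_n]$. A \emph{state} $\sigma$ assigns an
element of $K$ to each variable, and $\sigma(f)$ is the resulting value of
$f\in R$. We write $f[x:=p]$ for the result of substituting $p$ for $x$ in $f$.
A \emph{remainder operation} is any function $\Rem\colon R\times R\to R$ such
that $\Rem(f,p)-f$ is always a multiple of $p$. It need not be linear in $f$.

\section{Language}\label{sec:lang}

Programs are given by
\[
 c::=\Skip\mid x:=p\mid c_1;c_2\mid\Ite{p=0}{c_1}{c_2}\mid\Whl{b}{c},
\]
where $p\in R$ and the test $b$ is $p=0$ or $p\ne0$. The polynomial of a test is
its \emph{guard}. A \emph{step} is a symbol $[x:=p]$, $[p\neq0]$ or $[p=0]$.
Steps act on polynomials by
\[
 [x:=p](f)=f[x:=p],\qquad [p\ne0](f)=pf,\qquad [p=0](f)=\Rem(f,p),
\]
except that $[p=0](0)$ is undefined. A word $\pi=a_1\cdots a_k$ of steps acts by
$\pi(f)=a_1(\cdots a_k(f)\cdots)$. For $G\subseteq R$, let $\pi G$ be the set of
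defined values $\pi(f)$ with $f\in G$. For a set $L$ of words, let
$LG=\bigcup_{\pi\in L}\pi G$.

The middle column below is the abstract semantics $\Abs{c}$
of~\cite{KKS16}. (That paper orders sets by reverse inclusion, so its greatest
fixed points are our least ones.) The right column is the usual regular
expression for the set $\Pi(c)$ of \emph{paths} of $c$.
\[
\small
\begin{array}{l|l|l}
 c & \Abs{c}G & \Pi(c)\\ \hline
 \Skip & G & \{\varepsilon\}\\
 x:=p & [x:=p]G & \{[x:=p]\}\\
 c_1;c_2 & \Abs{c_1}\Abs{c_2}G & \Pi(c_1)\Pi(c_2)\\
 \Ite{b}{c_1}{c_2} & [b]\Abs{c_1}G\cup[\neg b]\Abs{c_2}G
   & [b]\Pi(c_1)\cup[\neg b]\Pi(c_2)\\
 \Whl{b}{c_1} & \text{least }H=[b]\Abs{c_1}H\cup[\neg b]G
   & ([b]\Pi(c_1))^*[\neg b]
\end{array}
\]
We say that $G$ is \emph{certified} if $\Abs{c}G\subseteq\{0\}$.

\begin{lemma}\label{lem:paths}
$\Abs{c}G=\Pi(c)G$.
\end{lemma}
\begin{proof}
The two columns agree row by row, by induction on $c$. Indeed,
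$(LL')G=L(L'G)$ and $(L\cup L')G=LG\cup L'G$. The least solution of
$H=LH\cup H_0$ is $L^*H_0$, since this set is a solution and every solution
contains each $L^kH_0$. \qed
\end{proof}

The proof uses only that steps act on a set element by element. In particular,
it applies to any other choice of partial functions for the steps.

\section{Generalized homogeneous polynomials}\label{sec:gh}

A \emph{g-degree} is an element of the free Abelian group on a finite set $B$,
written multiplicatively. Fix an assignment $\Gamma$ of g-degrees to the
variables, and extend it multiplicatively to monomials. Let $R_\tau$ be the
span of the monomials of g-degree $\tau$. A polynomial is \emph{GH} if it lies
in some $R_\tau$. Each $f\in R$ is uniquely a finite sum $\sum_\tau f_\tau$ of
\emph{components} $f_\tau\in R_\tau$. We write $h\comp f$ if $h$ is a
\emph{nonzero} component of $f$.

The typing judgment $\Gamma\vdash c$ of~\cite{KKS16} says that every guard of
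$c$ is GH and that $p\in R_{\Gamma(x)}$ for every assignment $x:=p$ of $c$.
Such a substitution is linear and maps $R_\tau$ into $R_\tau$. Multiplication
by an element of $R_\delta$ is linear and maps $R_\tau$ into $R_{\delta\tau}$.
Hence
\begin{align}
 (f[x:=p])_\tau&=f_\tau[x:=p] &&\text{if } p\in R_{\Gamma(x)},\label{eq:sub}\\
 (pf)_{\delta\tau}&=p\,f_\tau &&\text{if } p\in R_\delta.\label{eq:mul}
\end{align}

\begin{definition}\label{def:compat}
$\Rem$ is \emph{compatible} if, for every GH polynomial $p$ and all $h\comp f$,
either $\Rem(h,p)=0$ or $\Rem(h,p)\comp\Rem(f,p)$.
\end{definition}

\begin{example}\label{ex:division}
The operation $\Rem(f,p)=f$ is compatible. So is division with respect to any
monomial order, with $\Rem(f,0)=f$. To see this, let $0\neq p\in R_\delta$ and
$f=qp+r$, where no monomial of $r$ is divisible by the leading monomial of $p$.
By~\eqref{eq:mul}, $f_\tau=q_{\tau/\delta}\,p+r_\tau$. The remainder of a
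division by one polynomial is unique, so $\Rem(f_\tau,p)=r_\tau$.
\end{example}

\section{Completeness of the GH abstract semantics}\label{sec:main}

The \emph{GH abstract semantics} $\AbsH{c}$ of~\cite{KKS16} is defined like
$\Abs{c}$, except that $[p=0](f)$ is also undefined when $f$ is not GH.
Lemma~\ref{lem:paths} therefore holds for it as well.

\subsection{The theorem}

The following statement contains both Theorem~2 (soundness) and Theorem~3
(completeness) of~\cite{KKS16} for compatible remainder operations.

\begin{theorem}\label{thm:main}
Let $K$ be any field, let $\Gamma\vdash c$, and let $\Rem$ be compatible. Let
$G$ be a set of components of members of $G'\subseteq R$. Then
$\AbsH{c}G=\Abs{c}G$. If $\Abs{c}G'\subseteq\{0\}$, then
$\AbsH{c}G\subseteq\{0\}$.
\end{theorem}
\begin{proof}
By \eqref{eq:sub}, \eqref{eq:mul} and compatibility, every step $a$ of $c$
satisfies
\begin{equation}\label{eq:step}
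 h\comp f\quad\Longrightarrow\quad a(h)=0\ \text{ or }\ a(h)\comp a(f).
\end{equation}
Taking $f=h$ shows that steps keep GH polynomials GH. So a path acts on $G$ in
the same way in both semantics, and Lemma~\ref{lem:paths} gives
$\AbsH{c}G=\Abs{c}G$.

Suppose that this set has a nonzero element. By Lemma~\ref{lem:paths} it is
$\pi(h)$ for some $\pi\in\Pi(c)$ and $h\in G$. No step turns $0$ into a nonzero
polynomial, so $h$ and all intermediate values are nonzero. Choose $f\in G'$
with $h\comp f$, and apply~\eqref{eq:step} along $\pi$. This gives
$\pi(h)\comp\pi(f)$, so $\pi(f)$ is a nonzero element of $\Abs{c}G'$. \qed
\end{proof}

For the soundness assertion alone, the first paragraph needs only the
assumption of~\cite{KKS16} that $\Rem(f,p)$ is GH whenever $f$ and $p$ are.

\begin{example}
In Example~\ref{ex:sq}, divide with respect to a lexicographic order in which
$e$ is the largest variable. The exit test sends $(s-y^2)+(y-e)$ to $s-y^2$.
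Each iteration preserves the multiples of $s-y^2$, and the initial assignments
send them to $0$. So the sum is certified, and by Theorem~\ref{thm:main} so are
$s-y^2$ and $y-e$.
\end{example}

\subsection{Why the statement is amended}\label{sec:amend}

Theorem~3 of~\cite{KKS16} assumes only that $\Rem$ preserves GH polynomials,
and it has ``$=\{0\}$'' in place of both inclusions. This subsection is not
needed for the proof above. It explains why we depart from that wording. In
the examples, all variables have the same g-degree $T\neq1$.

\begin{example}[Preserving GH polynomials is not enough]
Let $p=x-y$ and $c=\Ite{p=0}{\Skip}{x:=y}$. Let $\Rem$ return its first
argument, except that $\Rem(p+p^2,p)=0$. This operation preserves GH
polynomials. We have $\Abs{c}\{p+p^2\}=\{0\}$, but $\AbsH{c}\{p\}=\{0,p\}$.
\end{example}

\begin{example}[Changing $\Rem$ in the conclusion does not help]
Let $c_0=\Ite{x-y=0}{\Skip}{x:=0}$ and
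\[
 c=\Ite{u=0}{(x:=0;\ c_0;\ w:=0)}{(y:=0;\ c_0)}.
\]
The program is typed, since $0$ lies in every $R_\tau$. Let $\Rem$ return its
first argument, except that $\Rem(x+wx,\,x-y)=y+wy$. Then
$\Abs{c}\{x+wx\}=\{0\}$.

Suppose that some remainder operation $\Rem'$ certifies the component $x$, and
put $r=\Rem'(x,x-y)$. The first branch forces $r\in\langle x,u\rangle$, and the
second forces $r\in\langle y\rangle$. Thus $r\in\langle xy,uy\rangle$. Setting
$u=0$ and $y=x$ turns $r$ into a multiple of $x^2$. It also turns $r$ into $x$,
because $r-x$ is a multiple of $x-y$. This is a contradiction.
\end{example}

\begin{remark}
Compatibility is implicit in the original argument. Lemma~1 of~\cite{KKS16}
asserts, for a typed $c$ and $h\comp f$, that each member of $\AbsH{c}\{h\}$ is
a component of a member of $\Abs{c}\{f\}$. For a GH polynomial $p$, take
\[
 c=\Ite{p=0}{\Skip}{(\Whl{0=0}{\Skip})}.
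\]
The two sets are then $\{\Rem(h,p),0\}$ and $\{\Rem(f,p),0\}$, and the assertion
becomes Definition~\ref{def:compat}. Hence Theorem~\ref{thm:main} covers every
$\Rem$ for which that lemma is true.
\end{remark}

\begin{example}[The result can be empty]
Let $c=(\Whl{x\neq0}{\Skip});\ y:=x$, with ordinary division. Then
$\Abs{c}\{y-x+x^2\}=\{0\}$, but $\AbsH{c}\{y-x\}=\emptyset$, because $[x=0](0)$
is undefined. The difference is harmless, since neither $\emptyset$ nor $\{0\}$
constrains the initial state.
\end{example}

\section{Components of postconditions}\label{sec:post}

We now turn from certificates to executions. Write
$\sigma\xrightarrow{a}\sigma'$ if either $a=[x:=p]$ and
$\sigma'=\sigma[x\mapsto\sigma(p)]$, or $a=[b]$, the test $b$ holds in $\sigma$,
and $\sigma'=\sigma$. A \emph{run} of $c$ is a chain of such transitions whose
steps form a path of $c$. A \emph{postcondition} of $c$ is a polynomial that
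vanishes at the last state of every run. This agrees with the concrete
semantics $\Sem{c}$ of~\cite{KKS16}. Indeed, Lemma~\ref{lem:paths}, with steps
acting on sets of states by inverse image, shows that the complement of
$\Sem{c}(S)$ consists of the states from which some run ends outside $S$.

The next theorem does not assume compatibility.

\begin{theorem}\label{thm:post}
Let $\Gamma\vdash c$ and $g\in R$. Every component of $g$ is a postcondition of
$c$ in each of the following cases.
\begin{enumerate}
\item $\Abs{c}\{g\}\subseteq\{0\}$, for any field and any remainder operation.
\item $g$ is a postcondition of $c$ and $K$ is infinite.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Call $f$ \emph{visible} at $\sigma$ if $\sigma(f_\tau)\neq0$ for some $\tau$.
If $\sigma\xrightarrow{a}\sigma'$ and $f$ is visible at $\sigma'$, then $a(f)$ is
visible at $\sigma$. For an assignment this follows from~\eqref{eq:sub}, and
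for $[p\neq0]$ from~\eqref{eq:mul}. For $[p=0]$ with $p\in R_\delta$, write
$a(f)=f-qp$. Then $a(f)_\tau=f_\tau-q_{\tau/\delta}\,p$ takes the same value as
$f_\tau$ at $\sigma=\sigma'$. So if $g$ were visible at the end of a run along
$\pi$, then $\pi(g)$ would be a nonzero element of $\Abs{c}\{g\}$.

(2) For $t\in(K^\times)^B$ and $\tau=\prod_{\beta\in B}\beta^{n_\beta}$, put
$t^\tau=\prod_\beta t_\beta^{n_\beta}$. Define the rescaled state $t\sigma$ by
$(t\sigma)(x)=t^{\Gamma(x)}\sigma(x)$. Then $(t\sigma)(h)=t^\tau\sigma(h)$ for
$h\in R_\tau$. So rescaling preserves the outcome of every test of $c$ and
commutes with every assignment of $c$, and thus it maps runs to runs. If
$\sigma$ is the last state of a run, it follows that
\[
 0=(t\sigma)(g)=\sum_\tau\sigma(g_\tau)\,t^\tau\qquad\text{for all }t\in(K^\times)^B.
\]
Since $K$ is infinite, every coefficient $\sigma(g_\tau)$ of this Laurent
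polynomial is zero. \qed
\end{proof}

Case~(2) is the consequence stated informally after Theorem~3 of~\cite{KKS16}.
It fails over finite fields. Over $\mathbb F_q$ with $\Gamma(x)\neq1$, the
polynomial $x^q-x$ is a postcondition of $\Skip$, but its component $-x$ is not.

\section{Related work}\label{sec:related}

The idea of using dimension types to shrink templates, the GH semantics, and
the statement that we reprove are due to Kojima, Kinoshita and
Suenaga~\cite{KKS16}. The underlying abstract semantics is due to Cachera et
al.~\cite{CJJK14}. Identities \eqref{eq:sub} and~\eqref{eq:mul} are elementary,
and a full version of the inductions in~\cite{KKS16} would use them too. Our
simplification is that nothing about degrees has to be lifted to sets, to
compound programs or to fixed points.

A journal version~\cite{KKS18} of that paper announces a proof that algebraic
invariants decompose into GH polynomials. We have seen only its abstract. Our
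comparisons and counterexamples therefore concern the arXiv text
of~\cite{KKS16}, and we claim no priority over~\cite{KKS18} for the amendments
or for Theorem~\ref{thm:post}.

Lemma~\ref{lem:paths} is an instance of the classical coincidence of the
fixed-point and all-paths solutions of distributive data-flow
problems~\cite{Kildall73,KU77}, written with path
expressions~\cite{Tarjan81}. M\"uller-Olm and Seidl~\cite{MOS04} compute
preconditions of polynomial equations along paths, using substitution for
assignments and multiplication for disequality tests.

The proof of Theorem~\ref{thm:post}(2) combines two known ideas. One is the
invariance of dimensionally typed programs under a change of units, due to
Kennedy~\cite{Kennedy97}. The other is the standard argument that the ideal of
a cone over an infinite field is homogeneous~\cite[Chapter~8]{CLO07}.

\section{Conclusion}\label{sec:concl}

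For typed programs and compatible remainder operations, completeness of the GH
abstract semantics reduces to the one-step implication~\eqref{eq:step}. The
proof uses the program only through its set of paths. It therefore applies
unchanged to any set of words over typed steps, such as the paths of an
arbitrary control-flow graph. We have not addressed the completeness of the
template algorithm of~\cite{KKS16}, which that paper leaves as a separate
question.

\end{document}
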